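# How Many Model Evaluations Does an Input and State Interval Observer Need under Rank-Deficient Feedthrough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often an interval observer must evaluate a nonlinear model in order to keep its state and input intervals bounded under unbounded unknown inputs. We consider deterministic observers that know entrywise slope bounds for the output map and a sufficiently large Lipschitz bound for the dynamics, and that otherwise access both maps by point evaluations. Under a necessary rank condition, we prove a dichotomy. If a linear-algebraic test is passed, a bounded number of evaluations per step suffices on every plant that admits bounded intervals for slightly enlarged noise and initial bounds. Otherwise, a number proportional to the logarithm of the input size is sufficient and, in the worst case, necessary. With $l$ sensors and $p$ unknown inputs, the coefficient of the logarithm is at most $p$ if $l=p$ and at most $2^{O(l)}$ in general. An example shows that exponential growth in $l$ occurs. Only evaluations are counted, not arithmetic operations.

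## I. Introduction

*Motivation.* Interval observers for systems under attack are meant to work without any bound on the attack. They are also meant to be cheap: a typical step evaluates the model at a few corners of the current interval. If the feedthrough matrix has full column rank, the current measurement reveals the current input, so the next state can be predicted. If it is rank-deficient, part of the input can move the state arbitrarily far before any sensor responds. The observer must then find the state again through a nonlinear output map. We ask whether a fixed number of evaluations can do this and, if not, how many are needed.

*Literature review.* Khajenejad and Yong proposed simultaneous input and state interval observers for rank-deficient [1] and full-rank [2] feedthrough, based on decomposition functions [3] and affine abstractions [4]. The later design in [5] synthesizes stabilizing gains, but assumes a bounded state space when the attack-free part of the output is nonlinear. The existence of unknown input estimators is characterized in [6] for linear and in [7] for nonlinear systems, without regard to cost. Per-step costs are known for particular set-based observers, e.g., [8]. We know of no lower bound on evaluations that applies to all interval observers.

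Counting evaluations is classical for static equations, including bisection and adversary arguments [9] and exponential lower bounds for Brouwer fixed points [10]. The closest work is that of Chen, Li and Yannakakis [11]. They find fixed points of $\ell_\infty$-contractions with polynomially many queries, using balanced query points obtained from Brouwer's theorem. See [12] for other norms and [13] for a recent polynomial-time algorithm. Our bound for $l=p$ adapts the balancing idea of [11]. An observer's equations, however, can be overdetermined, and we show that this changes the answer.

*Contributions.* Under Assumptions 1 and 2 below, we show that a bounded number of evaluations per step suffices if and only if there is no *masked direction*, a property that is tested by Gaussian elimination. If there is one, every correct observer with a fixed budget has, on some plant, widths that grow at least in proportion to the input. Tight decomposition functions do not restore stability. This explains why a restriction like the one in [5] is needed.

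We also construct an observer whose cost is logarithmic in the input size and whose widths are essentially the best achievable under slightly enlarged uncertainty. Finally, we exhibit a family with a sharp threshold. Below it, a pseudoinverse gain gives a coefficient of the logarithm that is independent of the dimension. Above it, every observer needs an exponentially large coefficient.

## II. Preliminaries

*Notation.* $\|\cdot\|$ is the maximum norm or its induced norm, $\|\cdot\|_1$ is the sum norm, and $\log$ has base 2. Absolute values and inequalities are entrywise. $H^\dagger$ is the pseudoinverse of $H$, $\mathbf 1$ is the all-ones vector, and $\operatorname{supp}(v)=\{i:v_i\ne0\}$. An interval $[\underline s,\overline s]$ has width $\|\overline s-\underline s\|$.

**Definition 1** (Slope Bounds). Let $C,\Delta\in\mathbb R^{l\times n}$ with $\Delta\ge0$, and define the seminorms $\rho_i(x)=\sum_j\Delta_{ij}|x_j|$. A map $g(x)=Cx+\phi(x)$ is *admissible* if
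$$|\phi_i(x)-\phi_i(x')|\le\rho_i(x-x')\quad\text{for all }i,x,x'.$$

For differentiable $g$, this says that the Jacobian lies in $\mathbf C=\{\tilde C:|\tilde C-C|\le\Delta\}$. We use three standard facts.

**Proposition 1** (Oettli–Prager [14]). For every $e\in\mathbb R^n$, $\{\tilde Ce:\tilde C\in\mathbf C\}=\{r:|r-Ce|\le\Delta|e|\}$.

**Proposition 2** (Consequence of Brouwer's Theorem). A continuous map $\Psi:\mathbb R^p\to\mathbb R^p$ with $z^\top\Psi(z)>0$ for all sufficiently large $\|z\|$ has a zero.

**Proposition 3** (Hoeffding [15]). A sum of $m$ independent random variables, each with values in an interval of length $b$, falls at least $t>0$ below its mean with probability at most $\exp(-2t^2/(mb^2))$.

## III. Problem Formulation

***System Assumptions.*** Consider
$$x_{k+1}=f(x_k)+Gd_k+w_k,\qquad y_k=g(x_k)+Hd_k+v_k,\tag{1}$$
with $x_k\in\mathbb R^n$, $d_k\in\mathbb R^p$ and $y_k\in\mathbb R^l$. The vectors $x_0,w_k,v_k$ lie in known compact intervals $\mathcal X_0,\mathcal W,\mathcal V$ containing the origin. Known inputs only add known offsets and are omitted. Define
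$$\Pi=I-H^\dagger H,\qquad E=G\Pi,\qquad M=H+CE.$$

**Assumption 1.** The map $g$ is admissible and $f$ is $L$-Lipschitz, where $L\ge\max(1,\|GH^\dagger\|)\,\||C|+\Delta\|$. Any such pair $(f,g)$ is called a *plant*.

**Assumption 2.** $\operatorname{rk}(H+\tilde CE)=p$ for every $\tilde C\in\mathbf C$.

Both assumptions are in force throughout. Assumption 2 implies that $[G^\top\ H^\top]^\top$ has full column rank. It is also necessary for enclosing $d_{k-1}$ at time $k$ on all plants. Indeed, if $(H+\tilde CE)\zeta=0$ with $\zeta\ne0$, then $\Pi\zeta\neq0$. For $g(x)=\tilde Cx$, adding $t\Pi\zeta$ to $d_0$ and $t\zeta$ to $d_1$ changes neither $y_0$ nor $y_1$.

***Unknown Input Assumptions.*** The sequence $d_k$ is arbitrary. The part of the input that first becomes visible at time $k\ge1$ is
$$\zeta_k=\Pi d_{k-1}+(I-\Pi)d_k.$$
It satisfies $E\zeta_k=G\Pi d_{k-1}$ and $H\zeta_k=Hd_k$.

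**Definition 2** (Observer, Correctness). An *observer* is a deterministic procedure that knows the *data* $G,H,C,\Delta,L,\mathcal X_0,\mathcal W,\mathcal V$. At step $k$, it reads $y_k$ and adaptively queries finitely many points $z$, receiving $(f(z),g(z))$ for each. The number of these evaluations is $N_k$. For $k\ge1$, it then returns intervals $\mathcal I^x_k$ and $\mathcal I^d_{k-1}$. It is *correct* if they contain $x_k$ and $d_{k-1}$ for every plant and trajectory. Memory and arithmetic are unrestricted.

**Remark 1.** The state propagation in [1] uses outputs only up to $y_{k-1}$. If $E\neq0$, changing $\Pi d_{k-1}$ moves $x_k$ arbitrarily far without changing these outputs, so they cannot yield a finite correct state interval. We therefore allow the use of $y_k$, as in [5]. No result of [1] is used below.

Fix any $\varepsilon>0$. An *$\varepsilon$-trajectory* is a solution of (1) for the intervals $\mathcal X_0^\varepsilon,\mathcal W^\varepsilon,\mathcal V^\varepsilon$ obtained by enlarging the given ones by $\varepsilon$ on each side. Let $\delta^\star$ be the supremum of
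$$\max\{\|x_k-x_k'\|,\|d_{k-1}-d_{k-1}'\|\}$$
over all $k\ge1$ and all pairs of $\varepsilon$-trajectories with the same $y_0,\dots,y_k$. This is the best uniform width achievable under the enlarged bounds with complete knowledge of the plant. We call the plant *estimable* if $\delta^\star<\infty$.

**Definition 3** (Evaluation Rate). A correct observer has *rate* $\lambda\ge0$ if, for every estimable plant, there is a constant $c$ such that, on every trajectory and for all $k\ge1$, both widths are at most $c$ and
$$N_k\le c+\lambda\log(1+\|\zeta_k\|).$$
The infimum of the achievable rates is denoted by $\Lambda$.

**Problem 1.** Determine for which data an observer of rate zero exists, and how large $\Lambda$ is otherwise.

## IV. Evaluation Cost of Interval Observers

### A. Masked Directions

**Definition 4** (Masked Direction). A vector $\zeta\in\mathbb R^p\setminus\{0\}$ is *masked* if
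$$\operatorname{supp}(M\zeta)\subseteq\operatorname{supp}(\Delta|E\zeta|).$$

In words, every sensor that responds to $\zeta$ may do so nonlinearly. There is no masked direction if $H$ has full column rank or if $\Delta=0$.

**Lemma 1** (Test). Let $\mathcal K_0=\mathbb R^p$ and
$$J_t=\bigcup_{\zeta\in\mathcal K_t}\operatorname{supp}(\Delta|E\zeta|),\qquad \mathcal K_{t+1}=\{\zeta\in\mathcal K_t:\operatorname{supp}(M\zeta)\subseteq J_t\}.$$
A masked direction exists if and only if $\mathcal K_p\ne\{0\}$.

*Proof.* By induction, a masked direction lies in every $\mathcal K_t$. Conversely, these subspaces decrease strictly until they become constant, so $\mathcal K_{p+1}=\mathcal K_p$. For each $i\in J_p$, the equation $\rho_i(E\zeta)=0$ defines a proper subspace of $\mathcal K_p$. Any nonzero vector of $\mathcal K_p$ outside these finitely many subspaces is masked. ∎

### B. Locating the State

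At each step, our observer approximately solves $F(\zeta)=0$, where
$$F(\zeta)=g(\xi+E\zeta)+H\zeta-y\tag{2}$$
and $\xi,y$ are known. Put $q_i(e)=(Me)_i-\rho_i(Ee)$. Admissibility gives
$$F_i(\zeta+e)-F_i(\zeta)\ge q_i(e).\tag{3}$$
By Proposition 1 and Assumption 2, no $e\ne0$ satisfies $|Me|\le\Delta|Ee|$. Compactness and homogeneity therefore give $\mu>0$ with
$$\max_i\max\{q_i(e),q_i(-e)\}\ge\mu\|e\|.\tag{4}$$
Hence, with $L_F=\|M\|+\|\Delta\|\|E\|$,
$$\mu\|\zeta-\zeta'\|\le\|F(\zeta)-F(\zeta')\|\le L_F\|\zeta-\zeta'\|.\tag{5}$$

A *search of rate $\lambda$* is given $\eta>0$ and the promise that $\|F(\zeta^*)\|\le\eta$ for some $\zeta^*$. It returns $\hat\zeta$ with $\|F(\hat\zeta)\|\le c\eta$ after at most $c+\lambda\log(1+\|\zeta^*\|/\eta)$ evaluations. Here $c$, like the constants in $O(\cdot)$ in the proofs below, depends only on the data and $\varepsilon$.

**Lemma 2** (Searches). There is a search of rate

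1. $0$, if there is no masked direction;
2. $p(l+1)2^{l+1}$, in all cases;
3. $p$, if $l=p$.

*Proof.* **Case 1.** Let $P_t$ select the coordinates outside $J_t$. Start from $\zeta^0=0$. For $t=0,\dots,p-1$, evaluate $F(\zeta^t)$. For all $e\in\mathcal K_t$,
$$P_tF(\zeta^t+e)=P_tF(\zeta^t)+P_tMe.$$
Choose $e^t\in\mathcal K_t$ minimizing the norm of this expression, and put $\zeta^{t+1}=\zeta^t+e^t$.

We claim that $\zeta^*-\zeta^t$ is within $O(\eta)$ of $\mathcal K_t$. This is trivial for $t=0$. Suppose it is within $O(\eta)$ of $e^*\in\mathcal K_t$. Then the displayed expression is $O(\eta)$ at $e^*$, and hence also at $e^t$. Thus $P_tM(e^*-e^t)=O(\eta)$. The kernel of $P_tM$ on $\mathcal K_t$ is $\mathcal K_{t+1}$, so the claim follows for $t+1$. Since $\mathcal K_p=\{0\}$, we can return $\zeta^p$.

**Common scheme for Cases 2 and 3.** Evaluate $F(0)$. Let $Z$ consist of the points of $(\eta/L_F)\mathbb Z^p$ with norm at most $(\|F(0)\|+2\eta)/\mu$. By (5), $Z$ contains a point with $\|F\|\le2\eta$, and its cardinality satisfies
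$$\log\#Z\le O(1)+p\log(1+\|\zeta^*\|/\eta).\tag{6}$$
With $r=3\eta/\mu$, define
$$B(z)=\{\zeta\in Z:\|\zeta-z\|<r\},\qquad Z_i^\pm(z)=\{\zeta\in Z:q_i(\pm(\zeta-z))>2\eta\}.$$
By (4), these sets cover $Z$ for every $z$.

After evaluating $F(z)$, return $z$ if $\|F(z)\|\le2\eta+L_Fr$. Otherwise, choose signs $\sigma_i$ with $\sigma_iF_i(z)\ge0$, and delete $B(z)$ and all $Z_i^{\sigma_i}(z)$ from $Z$. By (3) and (5), every deleted point has $\|F\|>2\eta$, so $Z$ never becomes empty. It remains to choose $z$ so that many points are deleted whatever the signs are.

**Case 2.** Label each $z\in Z$ by the sign vector $\kappa$ for which $Z_i^{\kappa_i}(z)$ is the smaller of $Z_i^\pm(z)$, breaking ties arbitrarily. Some label $\kappa$ is shared by a set $Z'$ with $\#Z'\ge2^{-l}\#Z$.

For $z,z'\in Z'$, we have $z'\in Z_i^+(z)$ if and only if $z\in Z_i^-(z')$. By the covering property, the relation
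$$z'\in B(z)\cup\bigcup_iZ_i^{\kappa_i}(z)$$
therefore holds for at least one ordering of every pair in $Z'$, and it holds when $z=z'$. So for some $z\in Z'$, this union has at least $\#Z'/2$ elements. One of its $l+1$ constituent sets has at least $\nu\,\#Z$ elements, where $\nu=1/((l+1)2^{l+1})$.

Since $\#Z_i^{\sigma_i}(z)\ge\#Z_i^{\kappa_i}(z)$, querying this $z$ either ends the search or deletes at least a fraction $\nu$ of $Z$. Now use $1-\nu\le2^{-\nu}$ and (6).

**Case 3.** As in [11], we balance opposite regions. Put
$$b_i(e)=\max\{q_i(e)-2\eta,0\},\quad b(e)=\sum_i\big(b_i(e)+b_i(-e)\big),\quad \omega_i(e)=\frac{b_i(e)}{\max\{b(e),\eta\}}.$$
The $2p$ weights $\omega_i(\pm e)$ are continuous and sum to at most one. For $\|e\|\ge r$ they sum to one, because $b(e)\ge\mu\|e\|-2\eta\geq\eta$. Define
$$\Phi_i(z)=\sum_{\zeta\in Z}\big(\omega_i(z-\zeta)-\omega_i(\zeta-z)\big).$$
If $b_i(e)>0$, then $(Me)_i\ge b_i(e)$. Hence, for $\|e\|\ge r$,
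$$\sum_i\big(\omega_i(e)-\omega_i(-e)\big)(Me)_i\ge\frac{\sum_i\big(b_i(e)^2+b_i(-e)^2\big)}{b(e)}\ge\frac{b(e)}{2p}.$$
For large $\|z\|$, it follows that
$$\Phi(z)^\top Mz\ge\sum_{\zeta\in Z}\Big(\frac{b(z-\zeta)}{2p}-\|M\zeta\|\Big)>0.$$
By Proposition 2, $M^\top\Phi$ has a zero $z$. As $M$ is square and invertible, $\Phi(z)=0$. Query this point. For any signs $\sigma_i$,
$$\sum_{\zeta\in Z}\sum_i\omega_i(\sigma_i(\zeta-z))=\sum_{\zeta\in Z}\sum_i\omega_i(-\sigma_i(\zeta-z)).$$
A surviving point contributes zero on the left and one on the right. A deleted point contributes at most one on the left. Thus at most half of the points survive, and (6) completes the proof. ∎

### C. Interval Observer Design

We combine a search with a gridded set-membership recursion (cf. [16]). Let $h=\varepsilon/(1+L)$ and define
$$\begin{aligned}
Y_k&=\{x\in h\mathbb Z^n:y_k-g(x)\in\operatorname{im}H+\mathcal V^\varepsilon\},\\
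D_k(x,x')&=\{d:x'-f(x)-Gd\in\mathcal W^\varepsilon,\ y_{k-1}-g(x)-Hd\in\mathcal V^\varepsilon\},\\
X_0&=Y_0\cap\mathcal X_0^\varepsilon,\\
X_k&=\{x'\in Y_k:D_k(x,x')\ne\emptyset\text{ for some }x\in X_{k-1}\}.
\end{aligned}$$

***State Estimation:*** $\mathcal I^x_k$ is the interval hull of $X_k$, enlarged by $h/2$ on each side.

***Unknown Input Estimation:*** $\mathcal I^d_{k-1}$ is the interval hull of the union of $D_k(x,x')$ over $x\in X_{k-1}$ and $x'\in X_k$.

**Theorem 1** (Correctness, Width and Cost). Under Assumptions 1 and 2, these intervals are correct and have widths at most $\delta^\star+\varepsilon$. Given a search of rate $\lambda$, they can be computed by an observer of rate $\lambda$.

*Proof.* Round the true states to the grid and keep the true inputs. By the choice of $h$, this gives an $\varepsilon$-trajectory with the observed outputs. Its states lie in the sets $X_k$, and its inputs lie in the corresponding sets $D_k$. This proves correctness. Conversely, every state and input used in the two hulls belongs to an $\varepsilon$-trajectory with the observed outputs. This proves the width bound.

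The set $X_0$ requires finitely many evaluations. For $k\ge1$, choose $\bar x\in X_{k-1}$ and use (2) with
$$\xi=f(\bar x)+GH^\dagger(y_{k-1}-g(\bar x)),\qquad y=y_k.$$
Consider any $\varepsilon$-trajectory with the observed outputs and with $\|x_{k-1}-\bar x\|\le\operatorname{diam}X_{k-1}+h$. This includes the true trajectory and those defining $X_k$. Since $(I-\Pi)d_{k-1}=H^\dagger(y_{k-1}-g(x_{k-1})-v_{k-1})$, it satisfies
$$\begin{aligned}
x_k-\xi-E\zeta_k&=f(x_{k-1})-f(\bar x)-GH^\dagger\big(g(x_{k-1})-g(\bar x)+v_{k-1}\big)+w_{k-1},\\
F(\zeta_k)&=g(\xi+E\zeta_k)-g(x_k)-v_k.
\end{aligned}$$
Both vectors have norm at most $\eta=c_1(1+\operatorname{diam}X_{k-1})$ for a known constant $c_1\ge1$.

Run the search with this $\eta$. The true $\zeta_k$ serves as $\zeta^*$. By (5), every trajectory considered above has $\|\zeta_k-\hat\zeta\|=O(\eta)$. So $X_k$ lies in a known cube of radius $O(\eta)$ about $\xi+E\hat\zeta$. Evaluate the model at all grid points of this cube. The set $X_k$ and both hulls are then obtained by linear programming.

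On an estimable plant, $\eta$ is uniformly bounded, and hence so is the number of grid evaluations. Since $\eta\ge1$, the search adds at most $O(1)+\lambda\log(1+\|\zeta_k\|)$ evaluations. ∎

The additive constant can be exponential in $n$, but it does not depend on the unknown input.

### D. Necessary Number of Evaluations

For the lower bounds, an adversary constructs $g$ while the observer runs. Points that have been queried, or visited by the state, are *frozen*: the value of $g$ there never changes again.

Fix a nonempty set $J$ of sensors, a unit vector $s^0$ with $\rho_i(Es^0)>0$ for all $i\in J$, a vector $o\in\mathbb R^l$ and a constant $\Gamma\geq1$. Given $\xi$ and $y$, a *position of scale $a\ge0$* consists of an admissible $g$ and a vector $\zeta$ such that, with $x=\xi+E\zeta$:

- **(P1)** $g(x)+H\zeta+a\,o=y$.
- **(P2)** For each $i\in J$, the set $U_i=\{z:\rho_i(z-x)<a\}$ contains no frozen point, and $\phi_i$ is constant on it.

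A *move* changes $\zeta$ by at most $\Gamma a$. For each $i\in J$, it also adds to $\phi_i$ a function $\psi_i$ that vanishes outside $U_i$ and is 1-Lipschitz with respect to $\rho_i$. In particular, $|\psi_i|\le a$.

A move preserves the frozen values. It also preserves admissibility. Indeed, any segment splits into at most three pieces, on each of which the new function is either $\phi_i$ or a constant plus $\psi_i$.

For an integer $K\geq1$ and $\theta\in(0,1)$, a *$(K,\theta)$-strategy* can do each of the following from any position of scale $a>0$:

- **(S1)** Answer the next $K$ queries (fewer if the observer stops) and move to a position of scale $\theta a$ that agrees with the answers, the queried points now being frozen.
- **(S2)** Offer two moves to positions of scale zero whose points $x$ are at least $a/\Gamma$ apart.

**Lemma 3** (Width versus Evaluations). Suppose a $(K,\theta)$-strategy exists. Then there is $c>0$ with the following property. For every correct observer, there are an estimable plant and a noise-free trajectory with $\|\zeta_k\|\to\infty$ on which, for all $k\geq1$, both returned intervals have width at least
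$$c\,\theta^{N_k/K}\,\|\zeta_k\|.\tag{7}$$
Consequently, $\Lambda\ge K/\log(1/\theta)$.

*Proof.* We use plants with $f=GH^\dagger g$. Their $\varepsilon$-trajectories satisfy
$$x_k=GH^\dagger y_{k-1}+E\zeta_k+w_{k-1}-GH^\dagger v_{k-1}.\tag{8}$$
With $\xi=GH^\dagger y_{k-1}$ and $y=y_k$, the value $F(\zeta_k)$ is therefore uniformly bounded. By (5), the outputs determine $\zeta_k$, and hence $x_k$, up to a uniformly bounded error. By (1), the same holds for $Gd_{k-1}$ and $Hd_{k-1}$, and thus for $d_{k-1}$. All these plants are therefore estimable.

Take zero noise, $x_0=0$ and $(I-\Pi)d_0=0$. The vectors $\zeta_1,\zeta_2,\dots$ can then be chosen freely. Start with $\phi=0$, and answer the queries of step 0 accordingly. Fix $\alpha>0$ with
$$2\alpha\le\min_{i\in J}\rho_i(Es^0),\qquad 2\Gamma\alpha\le1-\theta.$$

At the start of step $k\ge1$, finitely many points are frozen, and each $\phi_i$ vanishes outside a $\rho_i$-bounded set. Put $\xi=GH^\dagger y_{k-1}$, $\zeta=Rs^0$ and $a=\alpha R$. On $U_i$ we have $\rho_i\ge\alpha R-\rho_i(\xi)$. Choose $R\ge k$ so large that (P2) holds and $\rho_i\ge k$ on each $U_i$. Announce the output $y_k$ given by (P1), and apply (S1) until the observer stops.

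The observer does stop. Otherwise, the maps $g$ would converge uniformly and the vectors $\zeta$ would converge, since the scales decay geometrically. The limit would be a plant and a trajectory, consistent with all outputs and answers, on which the observer makes infinitely many queries in one step.

When the observer stops, the scale is $\theta^{\lceil N_k/K\rceil}\alpha R$. By (S2), there are two plants with trajectories that are consistent with everything it has seen. Their states $x_k$ differ by at least $\theta^{\lceil N_k/K\rceil}\alpha R/\Gamma$. This difference of states is $G$ times the difference of their inputs $d_{k-1}$. Correctness forces the returned intervals to cover both possibilities.

The total displacement of $\zeta$ is at most $\Gamma\alpha R/(1-\theta)\le R/2$. Hence $R/2\le\|\zeta_k\|\le3R/2$, which gives (7). Adopt either possibility, freeze $x_k$, and continue with the next step.

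Step $k$ changes $\phi_i$ only where $\rho_i\ge k$. The maps $g$ therefore converge pointwise to one admissible map, which agrees with every answer and every output. This is the required plant. Finally, bounded widths in (7) force $N_k\ge K\log\|\zeta_k\|/\log(1/\theta)-c'$ for some constant $c'$. ∎

**Theorem 2** (Dichotomy). Under Assumptions 1 and 2:

1. If there is no masked direction, an observer of rate zero exists.
2. If there is a masked direction, the conclusion of Lemma 3 holds with $K=1$ and some $\theta\in(0,1)$. In this case
$$0<\Lambda\le p(l+1)2^{l+1},$$
and $\Lambda\le p$ if $l=p$.

*Proof.* The upper bounds follow from Lemma 2 and Theorem 1. It remains to construct a $(1,\theta)$-strategy from a masked direction $s$.

Let $J=\operatorname{supp}(\Delta|Es|)$, which is nonempty because $Ms\ne0$. Scale $s$ so that $\|Ms\|$ and all $\rho_i(Es)$ are at most $1/(4l)$. Take $s^0=s/\|s\|$, $o=0$, $\Gamma=\max\{1,l\|s\|,1/\|Es\|\}$ and
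$$\theta=\tfrac12\min_{i\in J}\rho_i(Es)\le\tfrac18.$$
Let $\chi$ equal one on $[0,\frac12]$, vanish on $[1,\infty)$, and be affine in between. For $j=0,\dots,l$, define
$$\zeta^j=\zeta+jas,\qquad \psi_i^j(z)=-ja\,(Ms)_i\,\chi\big(\rho_i(z-x)/a\big).$$
This is a move, since $\psi_i^j$ has Lipschitz constant at most $\frac12$ with respect to $\rho_i$.

The new point is $x^j=x+jaEs$, and $\rho_i(x^j-x)\le a/4$. So $\psi_i^j$ equals $-ja(Ms)_i$ on
$$U_i^j=\{z:\rho_i(z-x^j)<\theta a\}\subset U_i.$$
For $i\in J$, this cancels the change $ja(Ms)_i$ in (P1). For $i\notin J$, both $(Ms)_i$ and $\rho_i(Es)$ vanish. Thus (P1) is preserved.

For fixed $i\in J$, the sets $U_i^0,\dots,U_i^l$ are disjoint. A queried point therefore lies in $\bigcup_{i\in J}U_i^j$ for at most $l$ values of $j$. Make the move for a remaining value, and answer the query with the new map. This gives (S1). Since $o=0$, the moves $j=0$ and $j=1$ give (S2). ∎

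The tight decomposition functions of [17] return the exact componentwise ranges of $f$ and $g$ over an interval. Even this information does not remove the obstruction.

**Corollary 1.** If there is a masked direction, no observer of rate zero exists even when each evaluation may be a call to the tight decomposition functions on a bounded interval.

*Proof.* Each entry of $\tilde C$ and of $GH^\dagger\tilde C$ is an affine function of $\tilde C\in\mathbf C$. Choose $C'$ in the relative interior of $\mathbf C$ at which each of these functions is nonzero, unless it vanishes identically. For small $t>0$, the interval matrix with center $C'$ and radius $t\Delta$ lies in $\mathbf C$, and all these entries have constant sign on it.

The narrower data satisfy Assumptions 1 and 2. They retain every masked direction $s$, since $|(C'-C)Es|\le\Delta|Es|$. For the corresponding plants $(GH^\dagger g,g)$, each component is monotone in each variable, in a known direction. A call can thus be simulated by $2(n+l)$ evaluations at corners. The proof of Lemma 3 uses only these plants, so the lower bound of Theorem 2 applies. ∎

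**Remark 2** (Known Dynamics). Inequality (7) also holds if $f$ is any map fixed in advance and fully known to the observer. The proof is the same with $\xi=f(x_{k-1})+G(I-\Pi)d_{k-1}$, although estimability of the resulting plant is then not asserted.

**Remark 3** (Additional Delay). Allowing a fixed extra delay $\tau$ does not improve the lower bound on the rate. Play the game at every $(\tau+1)$-th step, and put $\zeta_j=0$ in between. By (8), the intermediate states are determined by earlier outputs. The intermediate outputs therefore amount to $\tau$ further queries.

### E. Exponential Cost with Redundant Sensors

Let $T\subset\mathbb R^3$ be the set of rows of
$$C_0=\begin{bmatrix}1&1&1\\1&-1&-1\\-1&1&-1\\-1&-1&1\end{bmatrix}.$$
For $m\ge1$ and $0<\gamma<1$, consider $n=p=3m$, $l=4m$ and
$$G=I,\qquad H=0,\qquad C=I_m\otimes C_0,\qquad \Delta_{ij}=\gamma/m.\tag{9}$$
Then $E=I$, $M=C$, and every $\rho_i$ equals $\rho=\gamma\|\cdot\|_1/m$. The set $T\cup(-T)$ contains all eight sign vectors, so $\|C_0u\|=\|u\|_1$. Hence $\|Ce\|\ge\|e\|_1/m>\rho(e)$ for $e\ne0$, and Assumption 2 holds.

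**Theorem 3** (Threshold). For the data (9), under Assumption 1:

1. If $\gamma<2/3$, then $\Lambda\le1/\log\frac{2}{3\gamma}$ for every $m$.
2. If $\gamma>2/3$, there are $c_\gamma,c'_\gamma>0$ such that $\Lambda\ge c'_\gamma\,2^{c_\gamma l}$ for every $m$.

*Proof.* **Part 1.** We have $C_0^\dagger=C_0^\top/4$. At the vertices $r$ of $[-1,1]^4$, the norm $\|C_0^\top r\|_1$ is $0$, $4$ or $6$. Thus $\|C^\dagger r\|_1/m\le\frac32\|r\|$ for all $r\in\mathbb R^l$.

Iterate $\zeta\leftarrow\zeta-C^\dagger F(\zeta)$ from zero. The errors $e=\zeta-\zeta^*$ before and $e^+$ after an iteration satisfy
$$\|e^+\|_1/m\le\tfrac{3\gamma}2\,\|e\|_1/m+\tfrac32\eta.$$
By (5), performing $\lceil\log(1+\|F(0)\|/\eta)/\log\frac2{3\gamma}\rceil$ iterations gives a search of the stated rate. Now apply Theorem 1.

**Part 2.** Choose $\beta\in(2/\gamma,3)$, and put $\nu=\gamma\beta/2-1\in(0,\frac12)$ and $\theta=\nu/6$. Let $J$ contain all sensors, let $s^0$ be any unit vector, and take $o=\mathbf 1/6$ and $\Gamma=3$. At scale $a$, write $t=a/6$, so that (P1) reads $g(x)+t\mathbf 1=y$.

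Let $\chi$ equal one on $[0,\nu]$, vanish on $[\gamma\beta,\infty)$, and be affine in between. Its slope has magnitude $1/(2+\nu)$. For $s\in T^m$ and $\vartheta\in\{0,\theta\}$, define
$$\zeta'=\zeta+ts,\qquad \psi(z)=t\big((1-\vartheta)\mathbf 1-Cs\big)\,\chi\big(\rho(z-x-ts)/t\big).$$
Every entry of $Cs$ is $3$ or $-1$. The vector in parentheses therefore has norm at most $2+\nu$, and each $\psi_i$ is 1-Lipschitz with respect to $\rho$. Wherever $\psi(z)\ne0$, we have $\rho(z-x)<\gamma(3+\beta)t<a$. So this is a move.

The new map satisfies $g'(x+ts)+\vartheta t\mathbf 1=y$. Moreover, $\psi$ is constant on the $\rho$-ball of radius $\nu t=\theta a$ about $x+ts$. Two distinct choices of $s$ with $\vartheta=0$ give points at distance $2t=a/3$, which proves (S2).

For (S1), put
$$K=\big\lceil\exp\big((3-\beta)^2m/8\big)\big\rceil-1\ge1,$$
and answer the next $K$ queries with the current map. It suffices to find $s$ such that every queried point $z$ satisfies
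$$\|z-x-ts\|_1\ge\beta mt.\tag{10}$$
The move with $\vartheta=\theta$ then preserves the answers, and its new ball contains no frozen point.

Choose $s=(s_1,\dots,s_m)$ uniformly in $T^m$. For a fixed query $z$, let $u=(u_1,\dots,u_m)$ be obtained by clipping the entries of $(z-x)/t$ to $[-1,1]$. Then
$$\|(z-x)/t-s\|_1\ge\|u-s\|_1=\sum_{j=1}^m\big(3-u_j^\top s_j\big).$$
The summands are independent. Each has mean $3$, since the vectors of $T$ sum to zero. Each takes values in an interval of length $4$, since distinct vectors of $T$ are at $\ell_1$-distance $4$.

By Proposition 3, (10) fails with probability at most $\exp(-(3-\beta)^2m/8)<1/K$. A union bound gives the required $s$. Lemma 3 now yields $\Lambda\ge K/\log(6/\nu)$, which proves the claim since $l=4m$. ∎

This cost is not caused by poor conditioning. For the data (9), inequality (5) holds with $\mu=1-\gamma$ and $L_F\le6$, independently of $m$.

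## V. Illustrative Examples

First, let $G=I_2$, $H=0$ and $g(x)=(x_1,\ x_2+\phi(x_1))$, where $\phi$ has any finite Lipschitz constant. Lemma 1 gives $\mathcal K_1=\{\zeta:\zeta_1=0\}$ and $\mathcal K_2=\{0\}$. A bounded number of evaluations suffices, although the feedthrough is rank-deficient and the output is nonlinear.

Next, take the matrices and Jacobian bounds of the example in [1]:
$$G=\begin{bmatrix}0&-0.1\\0.2&-0.2\end{bmatrix},\quad H=\begin{bmatrix}-0.1&0.3\\0.25&-0.75\end{bmatrix},\quad \mathbf C=\begin{bmatrix}[-0.04,0.44]&[0.49,0.81]\\ [-1,1]&0\end{bmatrix}.$$
The kernel of $H$ is spanned by $s=(3,1)^\top$, and $Es=(-0.1,0.4)^\top$. The row vector $(2.5,1)$ annihilates $H$, and
$$(2.5,1)\,\tilde C\,Es\in[0.28,0.92]\quad\text{for all }\tilde C\in\mathbf C.$$
So Assumption 2 holds. Both entries of $\Delta|Es|$ are positive, so $s$ is masked and $0<\Lambda\le2$. No correct observer with a fixed budget that uses only these slope bounds and point evaluations is stable on all estimable plants with these data.

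The particular output map in [1] also has a bounded nonlinear part. That is global information beyond the slope bounds, and our lower bound does not apply to an observer that is given it.

## VI. Conclusion

For observers that rely on slope bounds and point evaluations, and under a necessary rank condition, masked directions decide whether unbounded inputs can be handled with a bounded number of evaluations per step. When a masked direction exists, the optimal worst-case cost is logarithmic in the input size. Its coefficient is at most the number of inputs for square systems, and it can be exponential in the number of sensors otherwise.

We have not shown that the coefficient $p$ is optimal for square systems. Randomized observers and the arithmetic cost of choosing the query points also remain to be studied.
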